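# Complete Weaving: The Cost of Showing Every Cluster to Every Data Point

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data weaving parallelizes sequential clustering by pairing up the $k$ clusters and letting points move within each pair. Its round-robin protocol makes every two clusters meet in $k-1$ rounds. Points change clusters along the way, however, so a point may never be compared with its best cluster. This paper asks how long it takes for every *point* to see every cluster. For even $k$ the answer is exactly $2k-3$ rounds and $\frac34k^2-k$ pairwise meetings, and one protocol attains both minima. A protocol that keeps every cluster busy in every round never achieves the goal when $k\ge4$. These bounds apply to the actual dynamics of mutual information maximization. If a point's ranking of the clusters stays fixed, $7\lceil k/4\rceil-3$ rounds suffice. If the ranking is also uniformly random, $(\frac32+o(1))k$ rounds are necessary and sufficient for reaching the best cluster with probability tending to one.

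**Keywords:** Information-theoretic clustering, parallel data mining, communication protocols, lower bounds

## 1. INTRODUCTION

A practitioner who parallelizes an algorithm wants to know which of its guarantees survive. Sequential clustering [13] has a simple one: in a single pass, each point is offered every cluster. The DataLoom algorithm of Bekkerman and Scholz [2] distributes this work by giving two clusters to each process. The process moves points between its two clusters and then passes one cluster on. The authors prove that every pair of clusters meets once, and they observe that the total number of probes amounts to one per point and cluster.

It is tempting to conclude that each point gets to try each cluster, or will do so if we run a little longer. There are two problems with this conclusion:

- **A moving point misses clusters.** Suppose $a$ meets $b$, then $a$ meets $c$, and then $b$ meets $c$. A point that moves from $c$ to $a$ never sees $b$. Even with a fixed random ranking of the clusters, a point misses its best cluster in a round-robin with probability at least $\frac18-o(1)$.
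- **Running longer need not help.** When other points move, a point's preferences change. If no cluster is ever idle, these changes can steer it around its best cluster for any prescribed number of rounds.

We call a protocol *point-complete* if every point sees every cluster, however it moves. In Section 3 we show that this is exactly the property needed to deliver a point to a cluster that is best for it throughout the run. In Section 4 we construct a point-complete protocol and prove matching lower bounds. In Section 5 we turn to points whose preferences do not change, and find that they can be served faster. Table 1 summarizes the results.

**Table 1: Minimum cost of each guarantee, for even $k$. The first row is classical.**

| Guarantee | Rounds | Meetings |
|---|---|---|
| Every two clusters meet | $k-1$ | $\binom k2$ |
| A random fixed ranking reaches its best cluster with probability $1-o(1)$ | $(\frac32+o(1))k$ | $(\frac12+o(1))k^2$ |
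| Every fixed ranking reaches its best cluster | between $\frac32k-2$ and $7\lceil k/4\rceil-3$ | $\frac34k^2-k$ |
| Point-completeness | $2k-3$ | $\frac34k^2-k$ |

## 2. PROTOCOLS AND WALKS

Let $V$ be a set of $k\ge2$ cluster labels. A *protocol* is a sequence $M_1,\dots,M_T$ of matchings on $V$, fixed in advance. The edges of $M_t$ are the *meetings* of *round* $t$.

DataLoom uses a protocol to increase the mutual information $I(\tilde X;\tilde Y)$ between the clustering $\tilde X$ and a fixed clustering $\tilde Y$ of another modality. At each meeting, the points of the two clusters are scanned once, in uniformly random order. A scanned point moves to the other cluster if this increases $I$. The *best cluster* of a point at a given moment is the one that uniquely maximizes $I$ with all other points held in place, if there is one.

A *walk* is a sequence $w_0,\dots,w_T$ of clusters such that, for each $t$, either $w_t=w_{t-1}$ or $\{w_{t-1},w_t\}\in M_t$. The latter case is a *move*. In round $t$ the walk *attends* the meeting containing $w_{t-1}$, if any. It *sees* its starting cluster and both clusters of every meeting it attends. We use the same terms for walks over a subinterval of the rounds. A protocol is *point-complete* if every walk $w_0,\dots,w_T$ sees all of $V$.

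We also consider a point with a *fixed ranking*, a strict order on $V$, which moves whenever it is offered a better cluster. This models a run in which the clusters change too little to reorder the point's preferences. Such a point always sits in the best cluster it has seen. It *fails* if it does not end in its top-ranked cluster. Call a walk *greedy* if it moves to a cluster only in the round in which it first sees that cluster.

**PROPOSITION 2.1.** *From a given starting cluster and time, some fixed ranking fails if and only if some greedy walk misses a cluster.*

PROOF. The walk of a fixed ranking is greedy, and it fails only if it misses the top cluster. Conversely, let a greedy walk miss $z$. Rank $z$ first, then the visited clusters from last to first, then the rest. The walk is offered a later-visited cluster only when it moves there, so this ranking reproduces the walk. □

The following coupling will be used for random rankings. Choose independently and uniformly an $r$-element set $R\subseteq V$, a ranking $\pi$ of $R$, and a ranking $\sigma$ of $V$. Put $R$ on top in the order $\pi$, and order the rest by $\sigma$. The result is a uniform ranking.

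Its walk follows the walk of $\sigma$ until that walk first sees a cluster $w\in R$, at some time $\tau\ge0$. If this never happens, the point fails. Otherwise it is in $w$ at time $\tau$. From then on it follows $\pi$ in the *restriction* of the protocol to $R$, which keeps only the meetings inside $R$. The pair $(w,\tau)$ does not depend on $\pi$.

## 3. POINT-COMPLETENESS

### 3.1 Goals and Related Work

Sequential reassignment is known as Hartigan's method in the $k$-means literature, where its local optima have been studied [12, 14]. Raff and Slawinski [11] recently accelerated it by certifying batches of moves as safe. They compare points with all centroids, so our question does not arise there. Refinement on matchings of cluster pairs is also used in hypergraph partitioning [9]. As in [2], the schedule there is designed to cover pairs of clusters.

The closest combinatorial problems are gossip [1] and acquaintance time [3]. Gossip asks that *some* time-respecting walk connect each pair of vertices, whereas we constrain *every* walk. Acquaintance time asks that all pairs of agents meet, with the scheduler controlling all movement. Our walks are not controlled, which makes them resemble the invisible evader of [4].

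Our building blocks are known. The triangle of Section 4 is the crossing pattern of the parallel bubble sort network [8]. Passing two halves through each other and then treating each half separately appears in [3, Proposition 3.1]. To our knowledge, point-completeness has not been studied, and the only lower bounds available for it were those in the first row of Table 1.

### 3.2 The DataLoom Protocols

Up to labeling, the deterministic protocol of [2] is the circle method. For odd $k$, the clusters are the residues modulo $k$, and distinct $u,v$ meet in round $t$ when $u+v\equiv t$. For even $k$, this rule is applied to $k-1$ clusters, and the one left idle meets the remaining cluster. In the even case every round is a perfect matching, as it is in the stochastic protocol of [2].

**PROPOSITION 3.1.** *Let $k$ be even, and let every pair meet exactly once in $k-1$ rounds. From any start, a uniformly random ranking fails with probability at least $\frac{k-2}{8(k-1)}$.*

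PROOF. Use the coupling with $r=2$, and fix $\sigma$. Before round $t$, the walk of $\sigma$ has seen at most $t$ clusters. Hence at least $k/2-t$ meetings of round $t$ consist of two unseen clusters. The walk attends none of these meetings, so their clusters are still unseen after round $t$.

If $R$ is such a pair, the point enters $R$, if at all, after its only internal meeting. It then fails for at least one of the two orders $\pi$. There are at least $\sum_{t=1}^{k/2}(k/2-t)=k(k-2)/8$ such pairs among the $\binom k2$ choices of $R$. □

**PROPOSITION 3.2.** *If $k\ge4$ and every round is a perfect matching, then for every cluster $z$ some walk misses $z$, regardless of $T$.*

PROOF. Let $U_t$ be the set of possible positions at time $t$ of walks that have not seen $z$. Then $|U_0|=k-1$. If $|U_{t-1}|\ge k-2$, at most one cluster besides $z$ lies outside $U_{t-1}$. Every meeting of round $t$ that avoids $z$ therefore intersects $U_{t-1}$, and both its clusters belong to $U_t$. Thus $|U_t|\ge k-2>0$. □

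For odd $k$ one cluster is idle in each round, and the outcome is different.

**PROPOSITION 3.3.** *For odd $k$, the circle method continued for $2k-2$ rounds is point-complete.*

PROOF. Suppose a walk misses $z$ for $T$ rounds. Associate with round $t$ the multiset $\{w_{t-1},t-w_{t-1}\}=\{w_t,t-w_t\}$, whose members the walk sees. The next multiset arises by adding 1 to one member. Give a member $u$ the value $(z-u)\bmod k\in\{1,\dots,k-1\}$. The sum of the two values lies between $2$ and $2k-2$, and drops by one in each round. Hence $T\le2k-3$. □

### 3.3 From Walks to Data

Point-completeness allows a point to move arbitrarily, while DataLoom makes only moves that increase $I$. We now show that this restriction does not make the task easier.

**PROPOSITION 3.4.** *(a) Under a point-complete protocol, a point whose best cluster is $z$ throughout a run of DataLoom ends in $z$.*

*(b) Suppose some walk misses $z$, and let $0<\eta<1$. Then there are a dataset with equally weighted points, an initial clustering, and a point $x^*$ with the following properties. The best cluster of $x^*$ is $z$ throughout every run, and with probability at least $1-\eta$ the point $x^*$ never sees $z$.*

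PROOF. In (a), the point sees $z$, joins it, and never leaves. For (b) we build groups of points that move at prescribed meetings and pull $x^*$ along the given walk $W$. We may assume $T\ge1$.

*Parents.* Call a meeting of $\{a,b\}$ a *repeat* if the preceding meeting of each of $a,b$ was with the other. Moves at repeats can be advanced to the preceding meeting without changing what $W$ sees. So assume that $W$ never moves at a repeat.

Let $e$ be a non-repeat meeting. Call it *initial* if it is the first meeting of both its clusters. Otherwise, some $u\in e$ last met a cluster $v\notin e$. Fix such a $u$, and call the latest non-repeat meeting of $\{u,v\}$ before $e$ the *parent* of $e$. From the parent until $e$, the cluster $u$ meets only $v$. Hence $e$ is the first meeting of its pair after its parent.

*The data.* Let $Q$ be a large integer and $n_t=Q^{2(T+1-t)}$. We create the following groups of identical points:

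- for each cluster, $n_0$ *anchors* starting there;
- for each non-repeat meeting $e=\{a,b\}$ of round $t$, two groups $(e,a\to b)$ and $(e,b\to a)$ of $n_t$ points each, starting in $a$ and $b$ respectively;
- the single point $x^*$.

A point is a probability vector over the values of $\tilde Y$, which we call features. Each group has its own feature, on which its points put all mass not assigned below. For a non-anchor group $g$, a *unit* of its feature is a mass of $Q|g|$. The *height* $h_g(c)$ is the number of such units held in cluster $c$ by points outside $g$.

Let $g=(e,a\to b)$. Its initial height is 3 outside $e$. If $e$ is initial, set $(h_g(a),h_g(b))=(7,8)$. Otherwise set $(h_g(a),h_g(b))=(8,7)$, and let $e'=\{u,v\}$ be the parent. Two of these units are then held by a *trigger* group, namely $(e',v\to u)$ if $u=b$, and $(e',u\to v)$ if $u=a$.

For $x^*$, let $\Lambda=\lceil4T/\eta\rceil$ and $H=\Lambda^{T+1}$. Its initial height is $3H$ in $z$ and $H$ elsewhere. If $W$ attends a non-repeat meeting in round $t$, the group of that meeting directed into $w_t$ holds $\Lambda^t$ of these units. These holdings total at most $H/2$.

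The anchors hold all remaining units, which leaves them at least one unit of every non-anchor feature in every cluster. A group holding units of another group's feature is at least $Q^2$ times larger than that group. Thus every point has mass $1-O(1/Q)$ on its own feature. Here and below, constants depend only on $k,T,\eta$.

*The decision rule.* For a cluster whose points sum to the vector $\mu$, let $\Phi(\mu)=\sum_f\mu_f\ln(\mu_f/|\mu|)$, where $|\mu|=\sum_f\mu_f$. Up to a positive factor and an additive constant, $I$ is the sum of $\Phi$ over the clusters. A point $x$ therefore prefers the cluster with the larger value of

$$G=\Phi(\mu+x)-\Phi(\mu)=\int_0^1\sum_f x_f\ln\frac{\mu_f+sx_f}{|\mu|+s}\,ds,$$

where $\mu$ is computed without $x$.

As long as no anchor has moved, $|\mu|=n_0(1+o(1))$ and every non-anchor feature has $\mu_f\ge1$. The features other than the point's own then contribute $O(Q^{-1}\ln Q)$ to $G$. For an anchor, $G=o(1)$ in its own cluster and $G\to-\infty$ elsewhere, so anchors never move. For a point of any other group $g$, the group itself holds at most $1/Q$ units of its feature. In cluster $c$ we thus have

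$$G=\ln(Q|g|/n_0)+\ln h_g(c)+o(1).$$

Heights are at least 1 and bounded independently of $Q$. So for large $Q$, whenever two heights differ by at least 1, the point prefers the higher one.

*The run.* We claim that $g=(e,a\to b)$ moves from $a$ to $b$ at $e$ and makes no other move. For initial $e$ this is immediate. Otherwise, by induction on the round of $e$, the trigger moves exactly at the parent. This changes $(h_g(a),h_g(b),h_g(v))$ monotonically from $(8,7,3)$ to $(8,9,1)$ or $(6,7,5)$. Heights stay at least 6 on $\{a,b\}$ and at most 5 elsewhere, so $g$ never leaves $\{a,b\}$. It prefers $a$ before the parent and $b$ after it, which proves the claim.

No meeting attended by $W$ contains $z$. Hence the height for $x^*$ is always $3H$ in $z$ and at most $3H/2$ elsewhere, so $z$ is always its best cluster.

Suppose $x^*$ has followed $W$ to a non-repeat meeting in round $t$. If at least a fraction $3/\Lambda$ of the group directed into $w_t$ is scanned before $x^*$, then $w_t$ is higher than the other cluster by at least

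$$6\Lambda^{t-1}-2\sum_{s=1}^{t-1}\Lambda^s\ge2.$$

In this case $x^*$ follows $W$ here and at the ensuing repeats. The number of group members scanned before $x^*$ is uniform on $\{0,\dots,n_t\}$. The condition therefore fails with probability at most $3/\Lambda+1/n_t\le4/\Lambda$. A union bound over the $T$ rounds completes the proof. □

These datasets have size exponential in $T$. Their role is to show that a guarantee valid for all data requires point-completeness.

## 4. AN OPTIMAL PROTOCOL

A *block* is an ordered list of clusters. For disjoint blocks $A=(a_1,\dots,a_n)$ and $B=(b_1,\dots,b_m)$ we use two patterns, each with an offset $s$:

- In the **triangle** on $A$, $a_i$ meets $a_j$ in round $s+i+j-2$, for all $i<j$.
- In the **grid** on $A,B$, $a_i$ meets $b_j$ in round $s+i+j-2$, for all $i,j$.

The meetings of $a_i$ lie in rounds $s+i-1,\dots,s+i+\ell-2$, where $\ell=n$ for the triangle and $\ell=m$ for the grid. If the next pattern on $A$ has offset at least $s+\ell$, each $a_i$ finishes one pattern before starting the next. The sequences of meetings that walks can attend depend only on the order of each cluster's meetings. We may therefore analyze such patterns as if they ran one after another.

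Call a walk *ready* if it is in the $i$-th cluster of a block and has seen the first $i$ clusters of that block.

**PROPOSITION 4.1.** *(a) A walk that enters a triangle in $a_i$ sees $a_i,\dots,a_n$ and leaves ready.*

*(b) A walk that enters a grid ready also leaves ready, and has then seen the whole block in which it does not end.*

PROOF. (a) Insert a dummy meeting of each cluster with itself, so that $a_p$ attends the index pairs $\{p,1\},\dots,\{p,n\}$ in order. From $\{p,q\}$ a walk proceeds to $\{p+1,q\}$ or $\{p,q+1\}$. Thus the smaller and the larger index each grow by 0 or 1. A walk from $a_i$ to $a_j$ starts at $\{1,i\}$ and ends at $\{j,n\}$. Its smaller index runs through $1,\dots,j$, and its larger index through $i,\dots,n$.

(b) The first meeting $(a_i,b_j)$ of the walk has $j=1$ if it enters in $A$, and $i=1$ if it enters in $B$. By readiness, it has then seen $a_1,\dots,a_i$ and $b_1,\dots,b_j$. Each further meeting increases one index by 1, so this property persists. If the walk ends in $A$, its last meeting has $j=m$. If it ends in $B$, its last meeting has $i=n$. □

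> **Algorithm 1: The complete weaving protocol.**
>
> Split $V$ into blocks $A,B$ of sizes $n=\lceil k/2\rceil$ and $m=\lfloor k/2\rfloor$. Schedule:
> 1. triangles on $A$ and on $B$, with offset $0$;
> 2. the grid on $A,B$, with offset $n$;
> 3. triangles on $A$ and on $B$, with offsets $k$ and $2n$ respectively.

**PROPOSITION 4.2.** *Algorithm 1 is point-complete. It has $k(k-1)-\lfloor k^2/4\rfloor$ meetings. It takes $2k-3$ rounds for even $k$, and $2k-2$ rounds for odd $k$.*

PROOF. The offsets satisfy the spacing condition above. Every walk is ready after step 1. After step 2 it has seen one whole block, and the other block up to its current position. Step 3 shows it the rest.

Pairs within a block meet twice, and the $nm=\lfloor k^2/4\rfloor$ other pairs meet once. The last round is $k+2n-3$. □

For the 800 clusters used in [2], this is 1,597 rounds and 479,200 meetings, compared with 799 rounds and 319,600 meetings for a round-robin. Neither figure can be lowered.

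**PROPOSITION 4.3.** *If every greedy walk sees all clusters, the protocol has at least $k(k-1)-\lfloor k^2/4\rfloor$ meetings.*

PROOF. Walks that never move show that every pair meets. Suppose three clusters pairwise meet exactly once. Their meetings are in distinct rounds, so we can name the clusters to make the order $ab$, $ac$, $bc$. The walk that starts in $c$, moves to $a$, and stays there is greedy and misses $b$.

Hence the pairs that meet exactly once form a triangle-free graph. By Mantel's theorem [10], such a graph has at most $\lfloor k^2/4\rfloor$ edges. All other pairs meet at least twice. □

A round has at most $k/2$ meetings, so this gives $T\ge\frac32k-2$. For the exact bound we cut the protocol in the middle and compare the two halves.

**PROPOSITION 4.4.** *Every point-complete protocol has at least $2k-3$ rounds.*

PROOF. Suppose not. After adding empty rounds, the protocol consists of two halves of $k-2$ rounds each. Every cluster $u$ then has a cluster $\varphi(u)\ne u$ that it does not meet in the first half, and a cluster $\psi(u)\ne u$ that it does not meet in the second. Since $V$ is finite, the map $\psi\circ\varphi$ has a periodic point $v$.

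Let $K$ be the set of clusters seen by every first-half walk that ends in $v$. Let $L$ be the set of clusters seen by every second-half walk that starts in $v$. Clearly $v\in K\cap L$. Also $K\cup L=V$, since two such walks missing the same cluster could be joined.

We claim that distinct clusters $u,u'$ that do not meet in the first half cannot both lie in $K$. If $v$ is one of them, or meets neither in that half, the walk staying in $v$ shows this. Otherwise consider the last first-half meeting of $v$ with either, say with $u$. The walk that waits in $u$ until that meeting, moves to $v$, and stays there misses $u'$. By reversing time, distinct clusters that do not meet in the second half cannot both lie in $L$.

It follows that

$$u\in K\ \Longrightarrow\ \varphi(u)\in L\setminus K\ \Longrightarrow\ \psi(\varphi(u))\in K\setminus L.$$

Starting from $v\in K$, all iterates $(\psi\circ\varphi)^j(v)$ with $j\ge1$ thus lie outside $L$. One of them is $v$, which lies in $L$. This is a contradiction. □

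## 5. FIXED RANKINGS

By Propositions 2.1 and 4.3, fixing the rankings saves no meetings in the worst case. The walks in the proof of Proposition 4.4 need not be greedy, however, and rounds can indeed be saved.

### 5.1 Arbitrary rankings

**PROPOSITION 5.1.** *There is a protocol with at most $7\lceil k/4\rceil-3$ rounds under which no fixed ranking fails from any start.*

PROOF. By adding dummy clusters ranked last, assume $k=4g$. Take four blocks of size $g$, indexed by $0,1,2,3$, and let $\oplus$ denote bitwise exclusive or. Run triangles on all blocks with offset 0. Then run grids with offsets $g,2g,3g,4g$, pairing each block $X$ with $X\oplus1$, $X\oplus2$, $X\oplus3$, $X\oplus1$ in turn. Finish with triangles at offset $5g$. This takes $7g-3$ rounds.

Consider a greedy walk. By Proposition 4.1 it is ready after each stage. Call a block *closed* if the walk is outside it and has seen all of it. The walk never enters a closed block, and after each grid one of the two blocks involved is closed.

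After the first grid, the walk is in some block $X$, and $X\oplus1$ is closed. If it ends the second grid in $X$, then $X\oplus2$ is closed, and the third grid closes $X$ or $X\oplus3$. Otherwise it is in $X\oplus2$, and $X$ is closed. It stays in $X\oplus2$ through the third grid, whose other block is $X\oplus1$. The fourth grid then closes $X\oplus2$ or $X\oplus3$.

In both cases three blocks are closed, and the last triangle completes the fourth. □

### 5.2 Random rankings

If a small fraction of the points may fail, most of step 1 of Algorithm 1 can be dropped. We first gather nearly all points in a few clusters, and make only those clusters ready.

**PROPOSITION 5.2.** *There is a protocol with $\frac32k+O(k^{5/6})$ rounds and $\frac12k^2+O(k^{11/6})$ meetings under which, from any start, a uniformly random ranking fails with probability $O(k^{-1/6})$.*

PROOF. Let $h=\lfloor k^{1/6}\rfloor\ge2$. Split $V$ into parts of sizes between $h^4$ and $2h^4$, treated in parallel. In each part choose a *core* of $h^3$ clusters, and divide the other clusters into at most $2h$ batches of size at most $h^3$.

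Give each batch $h$ *contact rounds*, in which its $j$-th cluster meets core clusters $j+1,\dots,j+h$ (modulo $h^3$). Before every contact round, run Algorithm 1 on the core. Altogether this takes at most $4h^5$ rounds.

A point starting outside the core never enters it with probability $1/(h+1)$. A point in the core reaches the best core cluster $c^*$ before the next contact round. It can therefore leave only if one of the at most $2h^2$ outside partners of $c^*$ beats the whole core. Given the order within the core, each partner does so with probability $1/(h^3+1)$. So the point ends this phase in a core with probability at least $1-3/h$.

Now split $V$ into $A,B$ as in Algorithm 1, listing the at most $k/h$ core clusters first in $A$. Run a triangle on this prefix, which takes $O(k/h)$ rounds and makes every point in a core ready. Counting rounds afresh, run the grid with offset 1 and both triangles with offset $n+1$. This takes at most $3n$ rounds and $\binom k2$ meetings. By Proposition 4.1 it shows every cluster to every ready point. □

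The number of meetings is asymptotically optimal. By the coupling with $r=2$, the failure probability is at least half the fraction of pairs that never meet.

To bound the rounds, we show that even the greedy walks from a single starting point need time to see everything. For a cluster $c$ and an interval $J$ of rounds, define the *load*

$$\lambda_c(J)=\sum_{c'\ne c}\min\{2,\ \text{number of meetings of $c$ and $c'$ in $J$}\}.$$

**PROPOSITION 5.3.** *Consider a $T$-round protocol on $r\ge2$ clusters with $\lambda_c(J)\le\rho|J|+\Delta$ for all $c$ and $J$, where $\rho,\Delta\ge0$. Suppose every greedy walk starting in $w$ at time $\tau$ sees all clusters. Then for every integer $q\ge2$,*

$$\tfrac32\left(1-\tfrac1q\right)(r-1)-1\ \le\ \rho\left(T+\tfrac Tq+1\right)+(q^2+1)\Delta.\tag{1}$$

PROOF. All walks in this proof start in $w$ at time $\tau$. For $c\ne w$ and $m\ge1$, let $\alpha_m(c)$ be the earliest round in which a greedy walk with at most $m$ moves arrives in $c$. This is defined because the walk staying in $w$ sees $c$. It lies in $[1,T]$ and is non-increasing in $m$. By telescoping, some $m\le q^2$ satisfies

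$$\sum_{c\ne w}\big(\alpha_m(c)-\alpha_{m+1}(c)\big)\le(r-1)T/q^2.$$

Write $\alpha=\alpha_m$ and $\beta=\alpha_{m+1}$. The set $S=\{c\ne w:\alpha(c)-\beta(c)\le T/q\}$ then has at least $(1-1/q)(r-1)$ members.

For $c\in S$, fix a greedy walk $P_c$ with at most $m$ moves that stops on arriving in $c$ in round $\alpha(c)$. Let $E_c$ be the set of members of $S$ that it sees, including $c$. The walk consists of at most $m$ stays in single clusters, each ending with a move. Hence

$$|E_c|\le\rho\,\alpha(c)+m\Delta.\tag{2}$$

For distinct $c,c'\in S$ we have two facts.

(i) *If $\alpha(c)\le\alpha(c')$, then $c'\notin E_c$.* Otherwise $P_c$ first sees $c'$ before round $\alpha(c)$, having made fewer than $m$ moves. It could move there, giving $\alpha(c')<\alpha(c)$.

(ii) *If $c'\notin E_c$, then $c$ meets $c'$ after round $\alpha(c)$, and all such meetings lie in $J_{c'}:=[\beta(c'),T]$.* Extend $P_c$ by staying in $c$. This walk must see $c'$, and on first seeing it could arrive there with at most $m+1$ moves.

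Let $y\in S$. Every other $c\in S$ meets $y$ in $J_y$. Indeed, if $\alpha(c)\le\alpha(y)$, apply (i) and (ii) to $(c,y)$. Otherwise apply them to $(y,c)$, and use $\alpha(y)\ge\beta(y)$.

Let $D_y$ be the set of members of $S$ that meet $y$ at least twice in $J_y$. Then $|S|-1+|D_y|\le\lambda_y(J_y)\le\rho(T-\beta(y)+1)+\Delta$. Adding (2) gives

$$|S|-1+|D_y|+|E_y|\le\rho\left(T+\tfrac Tq+1\right)+(m+1)\Delta.$$

It remains to find $y$ with $|D_y\cup E_y|\ge|S|/2$. We show that at most two such sets cover $S$.

Let $z$ maximize $\alpha$ on $S$, and let $N=S\setminus(D_z\cup E_z)$. If $N$ is empty we are done. Otherwise let $y$ maximize $\alpha$ on $N$. Suppose there is an $x\in N\setminus(D_y\cup E_y)$. Then $x,y,z$ are distinct and $\alpha(x)\le\alpha(y)\le\alpha(z)$. By their choice and by (i), none of $P_x,P_y,P_z$ sees either of the other two clusters.

Take any $(p,p')\in\{(x,y),(x,z),(y,z)\}$. By (ii) and $p\notin D_{p'}$, this pair meets exactly once after round $\alpha(p)$. By (ii) with the roles exchanged, that meeting is also after round $\alpha(p')$.

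Rename the three clusters so that these three meetings occur in the order $ab$, $ac$, $bc$. Follow $P_c$, wait in $c$ until the meeting $ac$, move to $a$, and stay there. This walk is greedy and misses $b$, a contradiction. Hence $N\subseteq D_y\cup E_y$. □

**PROPOSITION 5.4.** *For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds for all large $k$. Under any protocol with at most $(\frac32-\varepsilon)k$ rounds, from any start, a uniformly random ranking fails with probability at least $\delta$.*

PROOF. Fix an integer $q>\max\{2,8/\varepsilon\}$ and let $\gamma=q^{-3}$. Choose $r\ge4q$ with $r(2/\gamma)^2e^{-\gamma^2r/2}\le\frac12$. Let $k\ge r$ and $\rho=r/k$. Use the coupling of Section 2, and measure loads in the restriction to $R$.

Cut the rounds into consecutive segments of length $\lceil\gamma k\rceil$, the last possibly shorter. There are at most $2/\gamma$ segments. Let $J$ be a union of consecutive segments. Draw the members of $R$ in random order, and condition on the $i$-th being $c$. Then $\lambda_c(J)$ is a sum of $r-1$ values in $[0,2]$, sampled without replacement from $k-1$ values with total at most $|J|$. Its mean is at most $\rho|J|$.

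By Hoeffding's inequality [7], such a sum exceeds its mean by $d$ with probability at most $e^{-d^2/(2(r-1))}$. Take $d=\gamma r$ and apply a union bound over $i$ and $J$. With probability at least $\frac12$, we get $\lambda_c(J)\le\rho|J|+\gamma r$ for all $c\in R$ and all these $J$. Any interval extends to such a union by adding at most $2\gamma k$ rounds. So on this event the load condition of Proposition 5.3 holds with $\Delta=3\gamma r$.

Inequality (1), divided by $r$, would now give

$$\frac Tk\ \ge\ \frac32-\frac7q-\frac4r\ \ge\ \frac32-\frac8q\ >\ \frac32-\varepsilon,$$

where we used $\rho\le1$, $T\le\frac32k$ and $3(q^2+1)\gamma\le4/q$. This contradicts the assumption on $T$.

Thus, for such an $R$ and every $(w,\tau)$, some greedy walk of the restriction misses a member of $R$. By Proposition 2.1, at least one of the $r!$ orders $\pi$ fails. Since $\pi$ is chosen independently of $(w,\tau)$ given $R$, we may take $\delta=1/(2\,r!)$. □

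By averaging, the same bound holds for randomized protocols chosen independently of the ranking.

## 6. CONCLUSION

Showing every cluster to every point takes about twice the rounds of a round-robin and one and a half times its meetings. For $k\ge4$ it also requires leaving some clusters idle. Even serving all but a vanishing fraction of random fixed rankings takes one and a half times the rounds.

Our lower bounds concern protocols fixed in advance, in which a point travels with its cluster. They do not apply to methods that broadcast all centroids, such as parallel $k$-means [6] or the parallel version in [2] of information-theoretic co-clustering [5]. The constant $\delta$ in Proposition 5.4 is very small, and we have not measured the effect of missed clusters on real data.

Two gaps remain. For odd $k$, the minimum number of meetings is exact, but we have only shown that the minimum number of rounds is $2k-3$ or $2k-2$. For arbitrary fixed rankings, the leading constant in the number of rounds lies between $\frac32$ and $\frac74$.
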